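\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\spara}[1]{\medskip\noindent{\bf #1}}

\title{DeepWalking Backwards in Two Steps:\\ A Short Proof of PMI Invertibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
DeepWalk embeds a graph by implicitly factorizing a pointwise mutual information (PMI) matrix.
\citet{CMST21} showed that, as the window size grows, this matrix determines any connected,
non-bipartite graph whose adjacency matrix has full rank. Their proof passes through a formula for a
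rescaled limiting PMI matrix in terms of a Laplacian pseudoinverse. We give a short, self-contained
proof that never forms that limit. Once the PMI matrix is exponentiated, one linear system gives the
degrees exactly, and one matrix inverse converges to the Laplacian. Both steps follow from summing a
geometric series. We also show that the window size, which the original proof uses, need not be known.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Node embedding methods such as DeepWalk \citep{PAS14} and NetMF \citep{QDM18} summarize a graph by how
often pairs of nodes appear within $T$ steps of each other on a random walk. These statistics are
collected in a PMI matrix $\hat M_T$, which is then compressed to low rank. To understand what an
embedding forgets, it helps to know first whether anything is lost before the compression.

\spara{Problem definition.} We consider the following task.

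\begin{problem}[PMI Inversion]
\label{prob:inv}
Given the PMI matrix $\hat M_T$ and the volume $v_G$ of an unknown graph $G$, compute a matrix
$\tilde A$ that tends to the adjacency matrix $A$ of $G$ as $T\to\infty$.
\end{problem}

Theorem~1 of \citet{CMST21} states that Problem~\ref{prob:inv} can be solved for undirected, connected,
non-bipartite graphs with $A$ of full rank. It is restated below as Theorem~\ref{thm:main}.

\spara{Our contributions.}
\begin{itemize}
\item We prove this theorem in two short steps (Section~\ref{sec:method}). With
$E=\exp(\hat M_T)/v_G$ taken entrywise, the degree vector $\bm d$ and the degree matrix $D$ satisfy
\[
\bm d=E^{-1}\bm 1\ \text{ for every } T,
\qquad\qquad
(D^{-1}+TE)^{-1}\to D-A\ \text{ as } T\to\infty .
\]
The proof needs no limiting PMI matrix, no expansion of the logarithm, no pseudoinverse, and no
projection away from the stationary eigenvector.

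\item Like the original proof, these formulas treat the hyperparameter $T$ as known. The original
statement, however, lists only $\hat M_T$ and $v_G$ as inputs. Appendix~\ref{app:window} covers this
stricter reading as well, by estimating $T$ from the input.
\end{itemize}

\section{Related work}
\label{sec:rel}

\spara{Inverting random walk statistics.}
The proof of \citet{CMST21} has three parts. First, it imports from \citet{CM20} the formula
\[
\lim_{T\to\infty}T\hat M_T=v_G D^{-1/2}(\bar L^+-I)D^{-1/2}+J,
\]
where $\bar L$ is the normalized Laplacian and $J$ is the all-ones matrix. That formula is obtained by
splitting off the stationary eigenvector, summing a geometric series on the other eigenvectors,
linearizing the logarithm, and identifying the result with a pseudoinverse. Second, the proof uses the
kernel of $\bar L^+$ to derive a linear system for the degrees, and shows that the system is
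nonsingular. Third, it takes another pseudoinverse to reach $A$. \citet{ZWW24} adapt this route to
embeddings based on personalized PageRank. We know of no other proof of the theorem.

Our argument borrows several ideas. The plan of finding the degrees first, from a linear system, is
due to \citet{CMST21}; our first step is a finite-$T$ version of theirs. Their practical algorithm
also begins by exponentiating, in order to approximate the limit above. Analyzing $\hat M_T$ one
eigenvalue at a time goes back to \citet{QDM18} and \citet{CM20}. Undoing a sum of matrix powers with
one inverse is the principle of network deconvolution \citep{FMMK13}, and \citet{HMMT18} similarly
recover a graph from its personalized PageRank scores. In those two settings the series of powers
converges. Here it diverges, and the simplification comes from noticing that this does no harm:
\emph{the inverses of its partial sums still converge, and to the right limit.}

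\spara{The PMI matrix.}
Let $G$ be undirected, connected and non-bipartite, with adjacency matrix $A\in\{0,1\}^{n\times n}$
(loops are allowed). Write $\bm d=A\bm 1$, $D=\diag(\bm d)$, $v_G=\sum_i d_i$ and $P=D^{-1}A$.
Following \citet{QDM18}, the PMI matrix with window size $T$ is
\begin{equation}
\label{eq:pmi}
\hat M_T=\log\Big(\frac{v_G}{T}\,(P+P^2+\dots+P^T)\,D^{-1}\Big).
\end{equation}
Both $\log$ and $\exp$ act entrywise, with $\log 0=-\infty$ and $\exp(-\infty)=0$.

We use one textbook fact: \emph{$P$ is diagonalizable, with eigenvalues in $(-1,1]$.} Indeed, $P$ is
similar to the symmetric matrix $D^{-1/2}AD^{-1/2}$, and it is stochastic, so its eigenvalues lie in
$[-1,1]$. If $P\bm x=-\bm x$ with $\bm x\neq\bm 0$, then every neighbor $j$ of a node $i$ maximizing
$|x_i|$ has $x_j=-x_i$. By connectivity, the signs of $\bm x$ would then give a bipartition of $G$.

\section{Proposed method}
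\label{sec:method}

Assume that $A$ has full rank, so that $0$ is not an eigenvalue of $P$. Let
$s_T(\lambda)=\lambda+\lambda^2+\dots+\lambda^T$. By \eqref{eq:pmi}, the input gives us the matrix
\[
E=\frac{\exp(\hat M_T)}{v_G}=\frac1T\,s_T(P)\,D^{-1}.
\]

\spara{Step 1: the degrees.}
We have $s_T(1)=T$, and $s_T(\lambda)=\lambda(1-\lambda^T)/(1-\lambda)\neq0$ for $0<|\lambda|<1$.
Hence $s_T(P)$ is invertible, and so is $E$. Since $P\bm 1=\bm 1$, we get
$E\bm d=\frac1T s_T(P)\bm 1=\bm 1$. Therefore
\begin{equation}
\label{eq:deg}
\bm d=E^{-1}\bm 1 .
\end{equation}

\spara{Step 2: the edges.}
The number $1+s_T(\lambda)$ equals $(1-\lambda^{T+1})/(1-\lambda)$ for $|\lambda|<1$, and $T+1$ for
$\lambda=1$. In both cases it is positive, and its reciprocal tends to $1-\lambda$ as $T\to\infty$.
Diagonalizing $P$ gives $(I+s_T(P))^{-1}\to I-P$. Therefore
\begin{equation}
\label{eq:lap}
(D^{-1}+TE)^{-1}=D\,\big(I+s_T(P)\big)^{-1}\;\longrightarrow\;D(I-P)=D-A .
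\end{equation}

Equations \eqref{eq:deg} and \eqref{eq:lap} say that the output of Algorithm~\ref{alg:main} tends to
$A$. This proves the theorem below when $T$ is known, as it is in \citet{CMST21}. When $T$ is withheld,
it is replaced in line~3 by the estimate of Appendix~\ref{app:window}.

\begin{theorem}[\citealp{CMST21}, Theorem 1]
\label{thm:main}
There is an algorithm with the following property. If $G$ is undirected, connected and non-bipartite,
and its adjacency matrix $A\in\{0,1\}^{n\times n}$ has full rank, then the output of the algorithm on
input $(\hat M_T,v_G)$ converges to $A$ as $T\to\infty$.
\end{theorem}

\begin{algorithm}[ht]
\caption{Two-Step PMI Inversion}
\label{alg:main}
\textbf{input} PMI matrix $\hat M_T$, volume $v_G$, window size $T$ (or its estimate from
Appendix~\ref{app:window})\\
\textbf{output} estimate $\tilde A$ of the adjacency matrix
\begin{algorithmic}[1]
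\State $E\gets\exp(\hat M_T)/v_G$ \Comment{entrywise exponential}
\State $D\gets\diag(E^{-1}\bm 1)$ \Comment{exact for every $T$}
\State \textbf{return} $\tilde A= D-(D^{-1}+TE)^{-1}$
\end{algorithmic}
\end{algorithm}

\spara{Binarization.}
Since $\tilde A\to A$ and $A$ is binary, thresholding the entries of $\tilde A$ at $1/2$ returns $A$
itself for all sufficiently large $T$. For example, the triangle with $T=2$ has $E=(3J-I)/16$. The
algorithm finds $D=2I$ and $\tilde A=\frac23(J-I)$, which already rounds to $A=J-I$.

\section{Conclusion}
\label{sec:concl}

The limiting invertibility of the PMI matrix comes down to the scalar limit
$1/(1+\lambda+\dots+\lambda^T)\to1-\lambda$, which holds on all of $(-1,1]$. The endpoint $\lambda=1$,
which accounts for the pseudoinverses in the earlier proof, obeys the same rule as every other
eigenvalue. Like the original theorem, our result concerns the exact PMI matrix and exact arithmetic.
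It would be interesting to know how the two steps behave under the clipping and low-rank truncation
that NetMF applies in practice.

\begin{thebibliography}{9}

\bibitem[Chanpuriya and Musco(2020)]{CM20}
S.~Chanpuriya and C.~Musco.
InfiniteWalk: Deep network embeddings as Laplacian embeddings with a nonlinearity.
In \emph{KDD}, 2020. arXiv:2006.00094.

\bibitem[Chanpuriya et~al.(2021)]{CMST21}
S.~Chanpuriya, C.~Musco, K.~Sotiropoulos, and C.~E. Tsourakakis.
DeepWalking backwards: From embeddings back to graphs.
In \emph{ICML}, PMLR 139:1473--1483, 2021. arXiv:2102.08532.

\bibitem[Feizi et~al.(2013)]{FMMK13}
S.~Feizi, D.~Marbach, M.~M\'edard, and M.~Kellis.
Network deconvolution as a general method to distinguish direct dependencies in networks.
\emph{Nature Biotechnology}, 31:726--733, 2013.

\bibitem[Hoskins et~al.(2018)]{HMMT18}
J.~G. Hoskins, C.~Musco, C.~Musco, and C.~E. Tsourakakis.
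Learning networks from random walk-based node similarities.
arXiv:1801.07386, 2018.

\bibitem[Perozzi et~al.(2014)]{PAS14}
B.~Perozzi, R.~Al-Rfou, and S.~Skiena.
DeepWalk: Online learning of social representations.
In \emph{KDD}, 2014.

\bibitem[Qiu et~al.(2018)]{QDM18}
J.~Qiu, Y.~Dong, H.~Ma, J.~Li, K.~Wang, and J.~Tang.
Network embedding as matrix factorization: Unifying DeepWalk, LINE, PTE, and node2vec.
In \emph{WSDM}, 2018. arXiv:1710.02971.

\bibitem[Zhang et~al.(2024)]{ZWW24}
X.~Zhang, Z.~Weng, and S.~Wang.
Towards deeper understanding of PPR-based embedding approaches: A topological perspective.
In \emph{WWW}, 2024. arXiv:2405.19649.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Estimating an Unknown Window Size}
\label{app:window}

This appendix is needed only if $T$ is withheld, a case that the earlier proof does not treat. The only
admissible graph with one node has $A=(1)$, so let $n\ge2$. Then $P\ne I$, so $P$ has an eigenvalue
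other than $1$.

Step~1 does not use $T$, so $E$ and $D$ are known. For a guess $t$ of the window size, put
\[
\tilde A_t=D-(D^{-1}+tE)^{-1},
\qquad
h(t)=\norm{\tilde A_tD^{-1/2}}_F^2 ,
\]
whenever the inverse exists. Because $A$ is binary,
$\norm{AD^{-1/2}}_F^2=\sum_{i,j}A_{ij}/d_j=n$. We therefore \emph{let $\hat T$ be the first positive
integer $t$ with $h(t)\ge n$, and output $\tilde A_{\hat T}$.} The search always stops: $E$ is
invertible, so $\tilde A_t\to D$ and $h(t)\to v_G$ as $t\to\infty$, and $v_G>n$ for a connected
non-bipartite graph with $n\ge2$.

Write $D^{-1/2}AD^{-1/2}=U\diag(\lambda_k)U^\top$ with $U$ orthogonal, and let $w_k>0$ be the squared
norm of the $k$th column of $D^{1/2}U$. Since $\tilde A_t=D-D\big(I+\frac tT s_T(P)\big)^{-1}$, we have
\[
\tilde A_t=D^{1/2}U\diag(\mu_k)U^\top D^{1/2},
\qquad
\mu_k=\frac{s_T(\lambda_k)}{T/t+s_T(\lambda_k)} .
\]
Thus $h(t)=\sum_k w_k\mu_k^2$, and in the same way $n=\sum_k w_k\lambda_k^2$. We make two observations.
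\begin{enumerate}
\item By Step~2, $s_T(\lambda_k)>-1$. So on $0<t\le T$ the denominator of each $\mu_k$ is positive and
decreasing in $t$. Hence $h$ is defined and increasing there.

\item Suppose that $T\to\infty$ and $t/T\to c\in(0,2)$. Then $s_T(\lambda_k)$ tends to
$\lambda_k/(1-\lambda_k)$, or to $\infty$ if $\lambda_k=1$. In both cases
\begin{equation}
\label{eq:mu}
\mu_k\;\longrightarrow\;\lambda_k\cdot\frac{c}{c+(1-c)(1-\lambda_k)} ,
\end{equation}
where the denominator equals $1-(1-c)\lambda_k>0$. The fraction is $1$ when $\lambda_k=1$. For the
other eigenvalues, all nonzero, it is less than $1$ if $c<1$ and greater than $1$ if $c>1$. So
$\lim h(t)<n$ if $c<1$, and $\lim h(t)>n$ if $c>1$.
\end{enumerate}
Fix $\varepsilon\in(0,1)$. By the second observation, for all large $T$,
\[
h\big(\lfloor(1-\varepsilon)T\rfloor\big)<n<h\big(\lceil(1+\varepsilon)T\rceil\big).
\]
With the first observation, this gives
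$\lfloor(1-\varepsilon)T\rfloor<\hat T\le\lceil(1+\varepsilon)T\rceil$. Hence $\hat T/T\to1$. Now
\eqref{eq:mu} with $t=\hat T$ and $c=1$ gives $\mu_k\to\lambda_k$ for every $k$, that is,
$\tilde A_{\hat T}\to A$. \qed

\end{document}
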